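# Consistent assignment in space: gravity, optimal transport and stable matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sources and sinks are located in a Euclidean space of dimension at least two, and a rule selects a flow with a given total at each of them. We consider rules that are symmetric, continuous in quantities, and Consistent. We also require that merging nodes at the same location has no effect, that in $2\times2$ problems the flow does not favour the farther partners, and that the unit of length is irrelevant. On all problems with locations in general position, such a rule is a gravity model with a power law of distance, or minimizes a power or logarithmic transport cost, or is one of the two limits of the latter: the Gale-Shapley stable assignment and the lexicographic bottleneck assignment. We assume no objective function, no continuity in locations, and no invariance under rigid motions.

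## 1 The question and the punchline

An allocation rule is *consistent* if its recommendation survives when some participants leave with their shares and the others apply the rule again to what remains. A manager who optimizes a separable objective is consistent. The converse is much more interesting, because it derives the objective from a property that does not mention one.

Moulin ([13]) proves such a converse for bilateral assignment, where the supplies of several sources must be shipped to meet the demands of several sinks. In his model the nodes differ only in size. But warehouses and retailers, or schools and students, also have addresses, and short trips are better than long ones. Three classical theories say how to take distance into account.

In the *gravity model* of trade and transportation, the flow between two nodes is the product of a source factor, a sink factor, and a negative power of their distance. In *optimal transport*, the flow minimizes a total cost, most often a power of distance; this defines the Wasserstein distances, and describes matching with transferable utility. In the *stable assignment* of Gale and Shapley, everyone ranks partners by distance, and no source and sink would both gain by trading more with each other. The three theories have very different motivations, but all three are consistent. What else is?

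Our punchline is that, under three elementary requirements besides those defining a consistent rule in [13], there is essentially nothing else. *Merging* says that two nodes at the same address may be treated as one. *Proximity* concerns only problems with two sources and two sinks of equal size: if the two nodes on one side have different nearest partners, each does at least half of its business with its nearest partner. *Scale Invariance* says that it does not matter whether the map is drawn in miles or kilometres.

In dimension two or more, and on problems with locations in general position, these properties leave two one-dimensional families. The first consists of the gravity rules, with exponent $\sigma\ge0$. The second consists of the transport rules, with exponent $\gamma\in[-\infty,+\infty]$. It runs from the stable assignment at $-\infty$, through the logarithmic, linear and quadratic costs, to the assignment at $+\infty$ that gives priority to avoiding the longest trips. The word "essentially" refers to general position, and to the breaking of ties between flows of equal cost.

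A rule may a priori use the entire map in any way it likes. It may treat north and east differently, and may jump arbitrarily when an address moves. The last point matters, because the stable assignment does jump. That only the distances between sources and sinks count, up to ties, is part of the conclusion.

Section 2 reviews the literature and Section 3 defines the model. The two families appear in Section 4 and the three new axioms in Section 5. Section 6 states the theorem and sketches its proof. Section 7 collects comments and open questions, and Section 8 contains the substantial proofs.

## 2 Related literature

Consistency was developed for apportionment by Balinski and Young ([3]), and Young ([22]) connected it to separable optimization in rationing. Our definition of a rule and our Consistency axiom are those of [13], with locations added. That paper finds power functions by imposing scale invariance in *quantities* on welfarist rules. Their two lexicographic limits fall outside its characterization, and it leaves open the case of objectives that vary with the source-sink pair. Here the objective varies with the pair, and the limit rules are inside the characterization.

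The transport family, with both of its limits, is studied by Holroyd, Janson and Wästlund ([10]). They show that, *among rules minimizing a function of distance*, only powers and the logarithm are scale invariant. Echenique, Root and Sandomirskiy ([8]) present stable and egalitarian matchings as the two ends of a family of transport problems. That optimality is inherited by restrictions is classical ([19], Theorem 4.6), and for the bottleneck objective this property is used in [5] to select among optimal plans. In these works the objective is given. Likewise the characterizations of the core by consistency take as given the preferences ([17]) or a transferable surplus ([16]).

Wilson ([21]) obtains the gravity model by maximizing entropy, and Sen and Smith ([18]) derive it from postulates on random trips. Balinski and Demange ([2]) axiomatize the biproportional adjustment of a given matrix. The link between merging and proportionality goes back to O'Neill ([14]).

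Our proof borrows three ideas. The first is Debreu's additive representation theorem ([7]), in the form given by Wakker ([20]). The second is Darboux's theorem on folding quadrilaterals ([6]; see [4], [11]); we prove the version we need. The third is the passage from two-cycles to all cycles, known in mechanism design from Saks and Yu ([15]) and treated by topological methods in [12]. We give a separate argument for this passage, which includes the bottleneck case.

## 3 Spatial problems and rules

Throughout, $E=\mathbb R^d$ with $d\ge2$, and $|pq|$ is the Euclidean distance between $p$ and $q$.

A *problem* $P=(N,A,x,r,p,q)$ has finite sets $N$ of agents (sinks) and $A$ of resources (sources), of arbitrary sizes. Agent $i$ has demand $x_i\ge0$ and location $p_i\in E$. Resource $j$ has supply $r_j\ge0$ and location $q_j\in E$. We assume $\sum_Nx_i=\sum_Ar_j$, and $p_i\ne q_j$ for all $i,j$. Several agents may share a location, and so may several resources. An *assignment* is a matrix $y\in\mathbb R_+^{N\times A}$ with row sums $x$ and column sums $r$. The pair $(p_i,q_j)$ is a *route*, and $y$ *uses* it if $y_{ij}>0$.

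**Definition 1** *A rule $F$ selects one assignment $F(P)$ in every problem, and meets:*

- **Symmetry (SYM):** *renaming agents or resources, who keep their quantities and locations, permutes the rows or columns accordingly;*
- **Continuity (CONT):** *for fixed $N,A,p,q$, the assignment is continuous in $(x,r)$.*

A nonnegative matrix, with locations attached to its rows and columns, is *fair* if $F$ selects it in the problem defined by its row and column sums.

- **Consistency (CSY):** deleting rows and columns of a fair matrix leaves a fair matrix.

A problem is in *general position* if its locations are distinct, no three are collinear, and its routes have distinct lengths. This holds on an open set of location profiles of full measure, and puts no restriction on quantities.

## 4 Gravity rules and transport rules

**Definition 2** *For $\sigma\ge0$, the gravity rule $G^\sigma$ selects the assignment of the form*
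$$y_{ij}=\frac{\alpha_i\beta_j}{|p_iq_j|^{\sigma}},\qquad \alpha_i,\beta_j\ge0.\tag{1}$$

There is exactly one such assignment, because (1) is the first order condition for minimizing the strictly convex function $\sum y_{ij}(\ln y_{ij}+\sigma\ln|p_iq_j|)$. The rule $G^0$ is the proportional rule.

Set $\varphi_\gamma(t)=t^\gamma/\gamma$ for real $\gamma\neq0$, and $\varphi_0=\ln$.

**Definition 3** *For real $\gamma$, an assignment is $\gamma$-optimal if it minimizes*
$$\sum_{N\times A}\varphi_\gamma(|p_iq_j|)\,y_{ij}.\tag{2}$$
*When routes have distinct lengths, the $(-\infty)$-optimal assignment maximizes the flow on the shortest route, then on the next shortest, and so on. The $(+\infty)$-optimal assignment minimizes the flow on the longest route, then on the next longest, and so on.*

The $(-\infty)$-optimal assignment is the unique stable one ([9], [1]) when everyone prefers nearer partners.

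To turn Definition 3 into a rule $T^\gamma$, first pool the agents at each location, and likewise the resources. List the routes in the dictionary order of their $2d$ coordinates. For real $\gamma$, break ties in (2) by minimizing the flows lexicographically along this list. For $\gamma=\pm\infty$, use the list to rank routes of equal length. Finally, share the flow on each route in proportion to the demands and supplies at its two ends.

## 5 Merging, proximity and scale

- **Merging (MRG):** if two agents at the same location are replaced by one agent there with their total demand, then their rows are added and the other rows do not change. The same holds for resources and columns.
- **Proximity (PROX):** take two agents and two resources, with all demands and supplies equal to $1$. Then $y_{11}\ge\frac12$ if
$$|p_1q_1|<|p_1q_2|\ \text{ and }\ |p_2q_2|<|p_2q_1|,$$
and also if
$$|p_1q_1|<|p_2q_1|\ \text{ and }\ |p_2q_2|<|p_1q_2|.$$
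- **Scale Invariance (SI):** multiplying all locations by the same $\lambda>0$ does not change the assignment.

Proximity is the only axiom that mentions distance, and it is ordinal. It applies only when the two agents, or the two resources, agree on the better matching, so it says nothing about trade-offs.

**Lemma 1** *Every $G^\sigma$, $\sigma\ge0$, and every $T^\gamma$, $-\infty\le\gamma\le+\infty$, is a rule and meets CSY, MRG, PROX and SI.*

**Proof** The form (1) is preserved by taking submatrices, merging, rescaling and renaming. Continuity of $G^\sigma$ follows from the maximum theorem.

For $T^\gamma$, the properties SYM, MRG and SI hold by construction. A pooled flow is selected if and only if no cycle of routes, decreasing the flow only on used routes, improves the lexicographic objective. This condition is inherited by any flow that uses fewer routes, which gives CSY. It also shows that the selected pooled flows form a closed set for fixed locations, which gives CONT.

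Under either premise of PROX, the two diagonal routes are shorter than the two other routes taken in a suitable order. Hence $y_{11}=1$ under $T^\gamma$, and $y_{11}y_{22}\ge y_{12}y_{21}$ under $G^\sigma$. ■

## 6 Characterizing the two families

**Theorem** *Let $d\ge2$, and let the rule $F$ meet Consistency, Merging, Proximity and Scale Invariance. Then one of the following holds:*

*i) there is $\sigma\ge0$ such that $F(P)=G^\sigma(P)$ for every problem $P$ in general position;*

*ii) there is $\gamma\in[-\infty,+\infty]$ such that $F(P)$ is $\gamma$-optimal for every problem $P$ in general position.*

*Conversely, every such $\sigma$ and $\gamma$ arises from a rule meeting the four axioms.*

The converse is Lemma 1. For the direct statement we fix $F$ and state three lemmas, all proved in Section 8.

Two agent locations $p,p'$ and two resource locations $q,q'$ form a *quadrilateral* $Q=(p,p';q,q')$. Its diagonals are $pp'$ and $qq'$, and its sides are
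$$\ell(Q)=(a,b,c,e)=(|pq|,\,|pq'|,\,|p'q|,\,|p'q'|).$$
It is *regular* if no three vertices are collinear. Then $\ell(Q)$ belongs to the open convex cone $\Omega$ of positive quadruples in which each term is less than the sum of the others. We adopt the convention $\infty-\infty=-\infty$.

**Lemma 2** *All fair $2\times2$ matrices located at $Q$, with positive row and column sums, have the same value of*
$$\kappa(Q)=\ln\frac{y_{12}y_{21}}{y_{11}y_{22}}\in[-\infty,+\infty].$$
*It changes sign when the agents, or the resources, are exchanged. Moreover*
$$\kappa(p,p'';q,q')\ge\kappa(p,p';q,q')+\kappa(p',p'';q,q'),\tag{3}$$
*and the same holds for two agents and three resources.*

A *hinge move* replaces one vertex of a quadrilateral by any point at the same distances from its two neighbours. In the plane this means folding the vertex over a diagonal.

**Lemma 3** *There is a dense subset $\Omega_0$ of $\Omega$ such that, for $\ell\in\Omega_0$:*

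*i) quadrilaterals with sides $\ell$ have nonzero diagonals, and among the planar ones each length of one diagonal allows at most two lengths of the other;*

*ii) an upper or lower semicontinuous function from these quadrilaterals to $[-\infty,+\infty]$ is constant if it is invariant under hinge moves.*

Write $m_\gamma$ for the power mean of order $\gamma$. Thus $m_0$ is the geometric mean, $m_{-\infty}=\min$ and $m_{+\infty}=\max$. We extend it continuously to nonnegative arguments, so for $\gamma\le0$ it vanishes when one argument does.

**Lemma 4** *Either there is $\sigma\ge0$ such that $\kappa(Q)=\sigma\ln\frac{ae}{bc}$ for every regular $Q$, or there is $\gamma\in[-\infty,+\infty]$ such that $\kappa(Q)=+\infty$ for every regular $Q$ with $m_\gamma(a,e)>m_\gamma(b,c)$.*

Here is the plan. By Proximity and (3), the semicontinuous envelopes of $\kappa$ are invariant under hinge moves. By Lemma 3, $\kappa$ is then essentially a monotone function of the four sides. If it is finite near the quadruple $(1,1,1,1)$, we find the gravity formula. Otherwise it defines an ordering of differences in distance. This ordering is either lexicographic, which gives $\gamma=\pm\infty$, or automatically continuous, in which case Debreu's theorem gives a real $\gamma$.

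This settles the gravity rules and the stable assignment, which can be checked on $2\times2$ submatrices. The other transport rules cannot, and we must exclude an improving cycle of any length. We take a shortest one, and ask which of its resources would serve a very small new agent placed anywhere in $E$. For real $\gamma$, the answer yields a map from $E$ to a circle that contradicts the simple connectedness of $E$. For $\gamma=+\infty$, it lets us fold the cycle until a shortcut appears.

*Remark. None of the four axioms can be dropped:*

- *without Consistency, take the average of $G^0$ and $G^1$;*
- *without Merging, ignore locations and minimize $\sum y_{ij}^2$;*
- *without Proximity, take (1) with $\sigma<0$;*
- *without Scale Invariance, take $y_{ij}=\alpha_i\beta_j\exp(-|p_iq_j|)$.*

*We do not know whether Continuity in quantities can be removed from Definition 1.*

## 7 Concluding comments

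### 7.1 Telling the families apart

One observation decides between *i)* and *ii)*. Take any $2\times2$ problem in general position that meets a premise of Proximity. If the rule uses all four routes it is of the gravity type, and otherwise it is of the transport type. In particular, adding the Positive Entries axiom of [13] (positive demand and supply imply a positive flow) yields the power law (1) on all problems in general position.

### 7.2 Two open questions

Without Scale Invariance, any increasing function of distance can serve as a cost, and lexicographic combinations of such costs are consistent too. We have no description of the whole class.

Without Merging, the class contains the welfarist rules of [13], as well as the rules minimizing $\sum|p_iq_j|^{\gamma}y_{ij}^{\,s}$ for $\gamma\ge0$ and $s>1$. It would be interesting to describe its members that are scale invariant both in distances and in quantities.

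## 8 Appendix: proofs

### 8.1 Lemma 2

We show first that multiplying a row or column of a fair matrix $y$ by a positive number preserves fairness. Split agent $i$ into $m$ equal agents at the same location. By SYM and MRG each gets $1/m$ of row $i$, and the other rows do not change. Delete $m-k$ of them and merge the rest: row $i$ has been multiplied by $k/m$. By CONT any factor in $(0,1]$ is allowed, and the same goes for columns. For $\lambda>1$, the solution for quantities $(\lambda x,\lambda r)$, divided by $\lambda$, is therefore fair, so it equals $y$. Thus $\lambda y$ is fair, and all positive factors are allowed.

In a $2\times2$ matrix with positive margins, $y_{11}y_{22}$ and $y_{12}y_{21}$ are not both zero, so their ratio is defined. Suppose some fair matrix at $Q$ is positive. Every positive matrix with the same ratio is a rescaling of it, hence fair, and such a matrix exists for all positive margins. If no fair matrix at $Q$ is positive, the ratio is always $0$ or $\infty$, and it is constant by CONT. So $\kappa$ is well defined. The sign changes follow from SYM.

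For (3), give agents $p,p',p''$ the demands $1,4,1$, and give both resources the supply $3$. Set $\rho_i=\ln(y_{i2}/y_{i1})$. Feasibility makes $\rho_2$ finite. By CSY the terms on the right of (3) are $\rho_1-\rho_2$ and $\rho_2-\rho_3$. If $\rho_1$ and $\rho_3$ are the same infinity, the right side is $-\infty$. Otherwise the left side is $\rho_1-\rho_3$. ■

### 8.2 Lemma 3

Name the vertices $v_0,v_1,v_2,v_3$ in cyclic order. Steps 1 and 2 are classical ([6], [4], [11]).

**Step 1** *Folding acts as a rotation.*

Fix $\ell\in\Omega$ such that no sum $a\pm b\pm c\pm e$ vanishes. Then the four vertices are never all collinear, and no diagonal vanishes. Put $s=|v_0v_2|^2$ and $t=|v_1v_3|^2$. The Gram matrix $(g_{kl})$ of the vectors $v_k-v_0$, $k=1,2,3$, is affine in $(s,t)$. Up to additive constants $g_{22}=s$, $g_{12}=g_{23}=s/2$ and $g_{13}=-t/2$, while $g_{11}$ and $g_{33}$ are constant. Its determinant $H(s,t)$ is quadratic in $t$ with leading coefficient $-s/4$, and quadratic in $s$ with leading coefficient $-t/4$. Planar quadrilaterals have $H=0$, which proves *i)*.

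The Gram matrix is positive semidefinite on a compact convex set of pairs $(s,t)$. Let $\mathcal C$ be the part of this set where $H=0$. Its points are the congruence classes of planar quadrilaterals with sides $\ell$.

On $\mathcal C$ the matrix has rank two. Let $(w_1,w_2,w_3)$ span its kernel and set $w_0=-w_1-w_2-w_3$, so that $\sum w_kv_k=0$. The adjugate is a positive multiple of $(w_kw_l)$, so $\nabla H$ is a nonzero multiple of $(w_0w_2,w_1w_3)$. If both products vanished, two adjacent $w_k$ would vanish and the other two vertices, which are adjacent, would coincide. Hence $\nabla H\ne0$, and $\mathcal C$ is the smooth boundary of a convex body.

Folding $v_1$ in the plane of the quadrilateral exchanges the points of $\mathcal C$ with the same $s$. Folding $v_2$ exchanges those with the same $t$. Both maps reverse the orientation of $\mathcal C$. Both preserve the smooth positive measure $|ds|/|H_t|=|dt|/|H_s|$, because a quadratic has opposite derivatives at its two roots. When $\mathcal C$ is parametrized by this measure, their composition $\Phi$ is therefore a rotation. Let $\Omega_0$ consist of the $\ell$ as above for which this rotation has infinite order. All its orbits are then dense in $\mathcal C$.

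**Step 2** *$\Omega_0$ is dense.*

View $\Phi$ as a rational map of $(\mathbb R^2)^4$. Let $h$ be the sum of the squared distances from $v_1$ and $v_2$ to the line $v_0v_3$. It is a rational function, invariant under congruence.

Take $v_0=(0,0)$, $v_1=(2,h_1)$, $v_2=(1,h_2)$ and $v_3=(3,0)$. To first order in $(h_1,h_2)$, the two foldings are $h_1\mapsto4h_2-h_1$ and $h_2\mapsto4h_1-h_2$. Their composition has determinant $1$ and trace $14$, hence a real eigenvalue larger than $1$. So for every $k\ge1$ the rational function $h\circ\Phi^k-h$ is not identically zero. Outside countably many proper algebraic sets, a planar quadrilateral thus has its sides in $\Omega_0$. Such quadrilaterals are dense, and every point of $\Omega$ gives the sides of some planar quadrilateral.

**Step 3** *Proof of ii).*

Let $O$ be an orbit under hinge moves, with sides in $\Omega_0$. It contains a planar quadrilateral, lying in a plane $\Pi$. Let $\Gamma$ be the closure of the group of isometries of $E$ that preserve $O$. It contains the reflection in any hyperplane through a diagonal of a member of $O$, because this reflection acts on that member by two hinge moves.

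Folding $v_1$ and $v_2$ within $\Pi$ produces infinitely many lengths $|v_0v_2|$, with $v_2$ on a fixed circle. Hence it produces infinitely many lines $v_0v_2$. The reflections of $\Pi$ in these lines, extended by the identity in the orthogonal directions, generate a group whose closure contains all rotations of $\Pi$ about $v_0$. Every hyperplane through $v_0$ contains a line of $\Pi$ through $v_0$. By conjugation $\Gamma$ contains the reflections in all these hyperplanes, hence every isometry fixing $v_0$. The same holds at $v_3$. Products of parallel reflections and their conjugates give all short translations, so $\Gamma$ contains all isometries.

By Step 1, the closure of $O$ now contains every planar quadrilateral with sides $\ell$, so it meets every orbit. An invariant semicontinuous function thus has its values on any two orbits ordered both ways. ■

### 8.3 Lemma 4

Write $\ell\prec\ell'$ if $a<a'$, $e<e'$, $b>b'$ and $c>c'$. The *rows* of $\ell$ are the pairs $(a,b)$ and $(c,e)$. Its *columns* are $(a,c)$ and $(b,e)$.

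To a pair $z=(a,b)$ of positive numbers we attach the open interval $I(z)=(|a-b|,a+b)$. Two pairs are *comparable* if their intervals meet. Thus $\ell\in\Omega$ if and only if its rows are comparable, and if and only if its columns are. The axioms treat agents and resources alike, so every statement about rows has a counterpart for columns.

**Step 1** *If $Q,Q'$ are regular and $\ell(Q)\prec\ell(Q')$, then $\kappa(Q)\le\kappa(Q')$.*

An *up-step* moves one vertex so that its side in $\{a,e\}$ gets strictly longer and its side in $\{b,c\}$ gets strictly shorter. If it moves $p$ to $\tilde p$, PROX gives $\kappa(\tilde p,p;q,q')\ge0$, so by (3) it weakly increases $\kappa$. The other vertices are similar.

Let $\kappa^+$ and $\kappa^-$ be the upper and lower semicontinuous envelopes of $\kappa$. Consider a nontrivial hinge move from a quadrilateral $R$ to $\tilde R$, with sides in $\Omega_0$. The moving vertex is off the line through its neighbours, so its two distances can be varied independently. Hence any sequence converging to $R$ can be turned, by one up-step in each term, into a sequence converging to $\tilde R$. This gives $\kappa^+(\tilde R)\ge\kappa^+(R)$, with equality by symmetry. Reverse steps give the same result for $\kappa^-$. By Lemma 3, on quadrilaterals with sides $\ell\in\Omega_0$ the envelopes take constant values $\kappa^-(\ell)\le\kappa^+(\ell)$.

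Next let $R$ be regular, let $\ell(R)\prec\ell'$, and suppose the diagonal $|qq'|$ of $R$ lies in the intervals of both rows of $\ell'$. Make very small up-steps of $q$ and $q'$, then up-steps of $p$ and $p'$ that reach a quadrilateral $R'$ with sides $\ell'$. Each vertex moves once. The four moves remain up-steps when $R$ and $R'$ are perturbed independently, so
$$\kappa^+(R)\le\kappa^-(R').\tag{4}$$
The same construction works downwards from a regular $R'$.

Choose $\ell(Q)\prec\ell^1\prec\dots\prec\ell^m\prec\ell(Q')$ with all $\ell^k\in\Omega_0$, following the segment from $\ell(Q)$ to $\ell(Q')$ in small steps. If the steps are small enough, the four rows of any two consecutive terms have intervals with a common part. By Lemma 3 *i)*, all but finitely many of its points are the diagonal $|qq'|$ of a regular quadrilateral with sides $\ell^k$. The condition for (4) also holds at $Q$, and downwards at $Q'$. Therefore
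$$\kappa(Q)\le\kappa^-(\ell^1)\le\kappa^+(\ell^1)\le\kappa^-(\ell^2)\le\dots\le\kappa^+(\ell^m)\le\kappa(Q').$$

**Step 2** *A chain inequality.*

For $\ell\in\Omega$ define, with $Q$ ranging over regular quadrilaterals,
$$K(\ell)=\sup\{\kappa(Q):\ell(Q)\prec\ell\},\qquad \bar K(\ell)=\inf\{\kappa(Q):\ell(Q)\succ\ell\}.$$
Step 1 gives $K\le\bar K$, and $K(\ell(Q))\le\kappa(Q)\le\bar K(\ell(Q))$ for regular $Q$. Also $\bar K(\ell)\le K(\ell')$ if $\ell\prec\ell'$. The function $K$ is lower semicontinuous, weakly increasing in $a,e$ and weakly decreasing in $b,c$. By SI it is invariant under scaling. Exchanging the rows, or the columns, turns $K$ into $-\bar K$. In particular $K(a,b,c,e)=K(e,c,b,a)$.

Write $K(z,z')$ for the value at the quadruple with rows $z,z'$. We claim that
$$K(z_0,z_m)\ge\sum_{k=1}^mK(z_{k-1},z_k)\tag{5}$$
whenever all terms are defined. The same then holds for columns.

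Suppose first that $m=2$ and the three intervals share a point $D$. Take $|qq'|=D$. Choose three agents, forming regular quadrilaterals with $q,q'$, whose pairs of distances $z_k'$ are close to the $z_k$ and satisfy $(z_0',z_2')\prec(z_0,z_2)$. Then (5) follows from (3) and lower semicontinuity.

Next, the sum of $K$ around any cycle of consecutively comparable pairs is at most $0$. For a cycle of length two this is $K\le\bar K$. In a longer cycle, take the pair whose interval has the smallest right endpoint. Its interval shares a point with those of both neighbours. By the case just treated, deleting this pair weakly increases the sum, and we conclude by induction.

So the right side of (5) is at most $\bar K(z_0,z_m)$. Apply this with the ends replaced by nearby pairs such that $(z_0',z_m')\prec(z_0,z_m)$. Since $\bar K(z_0',z_m')\le K(z_0,z_m)$, lower semicontinuity gives (5).

**Step 3** *From a neighbourhood of $\mathbf 1=(1,1,1,1)$ to all of $\Omega$.*

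Let $\Delta(\ell)=\varphi(a)-\varphi(b)-\varphi(c)+\varphi(e)$. We consider two situations:

- $\varphi=\ln$ and $\Psi(t)=\sigma t$;
- $\varphi=\varphi_\gamma$, with $\Psi(t)=+\infty$ for $t>0$ and $\Psi(t)=-\infty$ otherwise.

In both, $\Psi\circ\Delta$ is invariant under scaling and $\Psi(t)=m\Psi(t/m)$. We claim that if $K\ge\Psi\circ\Delta$ near $\mathbf 1$, then this holds on $\Omega$.

By scaling, it holds when all four sides have ratios close to $1$. Take a quadruple near some $(a,b,a,b)$, and join its two columns by a straight segment in the coordinates $\varphi$. Every pair on this segment has nearly equal entries. Cut the segment into many equal pieces and apply (5) to columns. This proves the inequality near every $(a,b,a,b)$.

Now join the two rows of any $\ell\in\Omega$ in the same way. By compactness, sufficiently short pieces fall under the case just proved, and (5) for rows gives the claim.

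**Step 4** *Suppose $K(\ell)<+\infty$ for some $\ell\succ\mathbf 1$. Then the first alternative holds.*

Near $\mathbf 1$ both $K$ and $\bar K$ are bounded above. Exchanging rows shows that they are bounded below as well. On a line of direction $(1,-1,-1,1)$ the intervals $(K,\bar K)$ are disjoint, so at most countably many are nonempty. By Fubini's theorem $K=\bar K$ almost everywhere.

Applying (5) in both directions, we get $K(z,z'')=K(z,z')+K(z',z'')$ for almost all triples of pairs near $(1,1)$. Thus, almost everywhere on a small cube around $\mathbf 1$, $K$ is a function of $(a,b)$ plus a function of $(c,e)$. Likewise it is a function of $(a,c)$ plus a function of $(b,e)$.

Use the logarithms of the sides as coordinates. All mixed second derivatives of $K$ vanish in the sense of distributions. By scale invariance its four first derivatives add up to zero, so the pure second derivatives vanish too. Hence $K$ is almost everywhere affine. It is odd under the exchange of rows and under that of columns, so it equals $\sigma\ln\frac{ae}{bc}$ almost everywhere. Monotonicity gives $\sigma\ge0$, and equality throughout the open cube.

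By Step 3, $K\ge\sigma\ln\frac{ae}{bc}$ on $\Omega$. Exchanging rows gives $\bar K\le\sigma\ln\frac{ae}{bc}$, as required.

*From now on we assume that $K(\ell)=+\infty$ whenever $\ell\succ t\mathbf 1$ for some $t>0$.*

**Step 5** *$K$ takes only the values $\pm\infty$.*

Let $\tilde a>a$ and $\tilde b<b$, with small differences. Consider the cycle of columns
$$(\tilde a,a),\quad(a,\tilde a),\quad(b,\tilde b),\quad(\tilde b,b).$$
Its first and third links have value $+\infty$. The second and fourth have the same value, $K(a,b,\tilde a,\tilde b)$. As the sum is at most $0$, this value is $-\infty$, so $\bar K(\tilde a,\tilde b,a,b)=+\infty$. Applying this to intervals strictly inside $[a,\tilde a]$ and $[\tilde b,b]$, we get $K(\tilde a,\tilde b,a,b)=+\infty$.

Suppose $K(\ell)>-\infty$, and take a regular $Q$ with $\ell(Q)\prec\ell$ and $\kappa(Q)>-\infty$. Make a small up-step from $p$ to $\tilde p$ that creates no collinear triple. We just saw that $\kappa(\tilde p,p;q,q')=+\infty$. By (3) the new quadrilateral has $\kappa=+\infty$, so $K(\ell)=+\infty$.

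Let $\mathcal P=\{K=+\infty\}$, and write $z\rhd z'$ if the quadruple with rows $z,z'$ is in $\mathcal P$. The set $\mathcal P$ is open. By Step 2, $\rhd$ has no cycles, and a chain of $\rhd$ with comparable ends yields $\rhd$. Since $K(z',z)=-\infty$ means $\bar K(z,z')=+\infty$, we have for comparable $z,z'$:
$$\text{if not }z'\rhd z,\text{ then every }\ell\succ(z,z')\text{ in }\Omega\text{ belongs to }\mathcal P.\tag{6}$$
Finally PROX gives $K\ge0$, hence $\ell\in\mathcal P$, whenever $a>c$ and $e>b$.

**Step 6** *The two lexicographic cases.*

Call a ratio $\lambda>0$ *tame* (for rows) if $(u,1/u)\rhd(\lambda,\lambda)$ for all $u>1$ close enough to $1$. Call it *dominant* if $\mathcal P$ contains every quadruple near $(\lambda,\lambda,1,1)$ with $a>b$. No ratio is both, because $\rhd$ is open and asymmetric.

A ratio that is not tame is dominant. Indeed by (6), for some $u>1$ all $\ell\succ(\lambda,\lambda,u,1/u)$ in $\Omega$ are in $\mathcal P$. A quadruple near $(\lambda,\lambda,1,1)$ with $a>b$ is of this kind after a slight rescaling.

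By scaling and chaining, a product of tame ratios is tame, and a product of dominant ratios is dominant. The dominant ratios form an open set. Suppose one of them exceeds $1$. Every ratio slightly above $1$ has a power in this open set, so it is not tame. Taking products, all ratios above $1$ are dominant. Similarly, if some ratio below $1$ is dominant, all of them are.

Suppose all ratios above $1$ are dominant, and take $\ell\in\Omega$ with $a>b$ and $a>c$. We show that $\ell\in\mathcal P$.

- If $b>e$, join the columns $(a,c)$ and $(b,e)$ by a segment. Along it the first entry decreases strictly and exceeds the second. By dominance and compactness all short links are in $\mathcal P$, and (5) applies.
- If $b<e$, use the last sentence of Step 5.
- If $b=e$, lower $e$ slightly and use the first case.

Since $K(a,b,c,e)=K(e,c,b,a)$, the set $\mathcal P$ contains every $\ell\in\Omega$ with $\max(a,e)>\max(b,c)$. This is the second alternative with $\gamma=+\infty$.

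Suppose all ratios below $1$ are dominant, and take $\ell\in\Omega$ with $b<a$ and $b<e$. The same three arguments, in the cases $a<c$, $a>c$ and $a=c$, give $\ell\in\mathcal P$. This is the second alternative with $\gamma=-\infty$.

A dominant ratio for columns leads to the same conclusions.

**Step 7** *If all ratios are tame, for rows and for columns, the second alternative holds with a real $\gamma$.*

We work with sides in $J=(\frac23,\frac32)$, where all pairs are comparable. Write $z\succsim z'$ if not $z'\rhd z$. This relation is complete and closed. We claim that
$$(a,b)\succsim(c,e)\ \text{ and }\ a_0>a\quad\Longrightarrow\quad(a_0,b)\rhd(c,e).\tag{7}$$

Pick $a<a_2<a_1<a_0$. By tameness and openness, we can choose $c_1<c$ and $b_1<b$, then $b_2\in(b_1,b)$, then $e_1>e$, such that $\mathcal P$ contains
$$(a_0,a_1,c,c_1),\qquad(a_1,b,a_2,b_1),\qquad(b_2,b_1,e_1,e).$$
By (6) it also contains $(a_2,b_2,c_1,e_1)$. Chaining columns with the third displayed quadruple gives $(a_2,b_1,c_1,e)\in\mathcal P$. Chaining rows with the second gives $(a_1,b,c_1,e)\in\mathcal P$. Chaining columns with the first gives (7).

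It follows that $\succsim$ is transitive. Suppose $z\succsim z'\succsim z''\rhd z$, and let a superscript $+$ denote a sufficiently small increase of the first entry. By openness and (7) we get the cycle $z''\rhd z^+\rhd z'^+\rhd z''$, which is impossible.

The corresponding relation $\succsim^*$ on columns is transitive too, and $(a,b)\succsim(c,e)$ means the same as $(a,c)\succsim^*(b,e)$. So $\succsim$ meets *triple cancellation*:
$$(c,e)\succsim(a,b),\ \ (a',b)\succsim(c',e),\ \ (a,b')\succsim(c,e')\ \Longrightarrow\ (a',b')\succsim(c',e').$$
Indeed the premises say $(a',c')\succsim^*(b,e)\succsim^*(a,c)\succsim^*(b',e')$. Both coordinates matter: for $a_0>a$, (7) gives $(a_0,a)\rhd(a,a)$, and then $(a,a)\rhd(a,a_0)$ by the symmetry of $K$.

We use the following theorem ([7]; [20], Theorem III.4.1, whose independence and hexagon conditions follow from triple cancellation). *A closed weak order on a product of two intervals, for which both coordinates matter and triple cancellation holds, is represented by a sum of two continuous functions of one variable. They are unique up to additive constants and a common positive factor.*

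Reflexivity of $\succsim^*$ makes all pairs $(a,a)$ indifferent. The representation can therefore be written $\varphi(a)-\varphi(b)$, and $\varphi$ is strictly increasing.

Put $f=\varphi\circ\exp$. Scale invariance and uniqueness give $f(s+t)=\alpha(t)f(s)+\beta(t)$ for $s,t$ near $0$, with $\alpha>0$ and $\alpha,\beta$ continuous. Integrating in $t$ shows that $f$ is smooth near $0$. Differentiating gives $f'(s+t)=\alpha(t)f'(s)$, so $f''=\gamma f'$ for some real $\gamma$. Near $1$ the function $\varphi$ is thus a positive affine transform of $\varphi_\gamma$, and Step 3 completes the proof. ■

### 8.4 Theorem

Let $P$ be in general position and $y=F(P)$. By CSY we may assume that all demands and supplies are positive.

**Step 1** *The gravity rules and the stable assignment.*

Suppose the first alternative of Lemma 4 holds. If $y_{ij}=0$, a positive entry in row $i$ and one in column $j$ give a $2\times2$ submatrix with infinite $\kappa$. So $y$ is positive. The formula for $\kappa$ says that the matrix $y_{ij}|p_iq_j|^\sigma$ has rank one, which is (1).

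From now on the second alternative holds. If a fair matrix in general position uses the routes $(p,q)$ and $(p',q')$, then
$$m_\gamma(|pq|,|p'q'|)\le m_\gamma(|pq'|,|p'q|).\tag{8}$$
This is trivial if the routes share an end. Otherwise it follows from $\kappa(p,p';q,q')<+\infty$.

Let $\gamma=-\infty$, and suppose $y$ differs from the optimal assignment $y^*$. On the shortest route $(p_i,q_j)$ where they differ, $y_{ij}<y_{ij}^*$. Then $y$ uses a longer route in row $i$ and a longer one in column $j$, which contradicts (8). We may now assume $\gamma>-\infty$.

**Step 2** *Admissible sets and cells.*

Call a finite list of points of $E\times E$ *admissible* if it is the limit, term by term, of lists of routes, where each list is used by a fair matrix in general position. An arbitrary set is admissible if all finite lists from it are. Limits of admissible lists are admissible, and admissible pairs satisfy (8).

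Let $S$ be finite, nonempty and admissible, and let $w\in E$. We claim that $S\cup\{(w,q)\}$ is admissible for some resource location $q$ of $S$. Restrict each approximating matrix to the rows and columns of its list. Add an agent near $w$, in general position, with demand $\varepsilon$, and add $\varepsilon$ to one supply. At $\varepsilon=0$ the solution is the old matrix with a null row, by CSY. By CONT the old routes are still used for small $\varepsilon>0$, and the new agent uses one of the columns. A subsequence gives the claim.

Let $M=\{(p_j,q_j):1\le j\le n\}$ be admissible, with distinct $q_j$. By Zorn's lemma it lies in a maximal admissible subset of $E\times\{q_1,\dots,q_n\}$. The *cell* $C_j$ is the set of $w$ such that $(w,q_j)$ belongs to this maximal set. By maximality the cells are closed. They cover $E$: otherwise, for some $w$ and each $j$, a finite subset would be incompatible with $(w,q_j)$, and the union of these subsets would contradict the claim. The same construction works with agents and resources exchanged.

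**Step 3** *Shortest improving cycles.*

A *polygon* of size $n$ is a sequence $p_1,q_1,\dots,p_n,q_n$, with indices modulo $n$. It carries two matchings, $M=\{(p_j,q_j)\}$ and $M'=\{(p_j,q_{j-1})\}$. It is *bad* if $M$ is admissible and the $\gamma$-mean of its lengths exceeds that of $M'$.

Suppose $y$ is not $\gamma$-optimal, and let $y^*$ be optimal. Decompose $y-y^*$ into cycles that alternate between routes where $y>y^*$ and routes where $y<y^*$. One of them is a bad polygon. For $\gamma=+\infty$, take one through the longest route on which $y$ and $y^*$ differ. So it is enough to show that there are no bad polygons.

Suppose there is one, and let $n$ be the smallest size. By (8), $n\ge3$. If $\gamma\le0$, the lengths of $M$ in a bad polygon are positive, and then by (8) all $|p_jq_k|$ are positive. So for real $\gamma$ all the costs $\varphi_\gamma(|p_jq_k|)$ are finite.

A *chord* is a pair $(p_j,q_k)$ with $k\ne j,j-1$. We claim:

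$(\ast)$ *In a bad polygon of size $n$, the union of $M$ and a chord is not admissible.*

The chord cuts the polygon into two smaller ones. In the first, a part of $M$ is compared with the chord and a part of $M'$. In the second, the chord and the rest of $M$ are compared with the rest of $M'$. Suppose the union is admissible. For real $\gamma$ the two cost differences add up to the original one, so one of the smaller polygons is bad. For $\gamma=+\infty$, let $L$ be the largest length in $M$. If the chord has length at least $L$, the second polygon is bad. Otherwise one containing a route of length $L$ is bad. This contradicts minimality.

In particular the $q_j$ are distinct, and so are the $p_j$, since a coincidence would make a route of $M$ a chord.

**Step 4** *There is no bad polygon for real $\gamma$.*

Take the cells of $M$, and set
$$g_j(w)=\varphi_\gamma(|wq_j|)-\varphi_\gamma(|wq_{j-1}|),\qquad \delta=\sum_jg_j(p_j)>0,$$
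$$U_j=\{w:g_j(w)>g_j(p_j)-\delta\}.$$
The function $g_j$ is continuous with values in $[-\infty,+\infty]$.

The set $U_j$ is path connected. Indeed, rotating $w$ about $q_{j-1}$ away from $q_j$ increases $g_j$, and leads to the ray from $q_{j-1}$ opposite to $q_j$. On this ray $g_j=\varphi_\gamma(t+D)-\varphi_\gamma(t)$, where $t=|wq_{j-1}|$ and $D=|q_jq_{j-1}|$. This is monotone in $t$, because $\varphi_\gamma$ is convex or concave.

We note two facts.

(a) By (8), $g_j\ge g_j(p_j)$ on $C_{j-1}$. Hence $C_{j-1}\subseteq U_j$.

(b) Replacing $p_j$ by a point of $U_j\cap C_j$ leaves the polygon bad. By $(\ast)$, such a point lies in no cell other than $C_j$ and $C_{j-1}$.

The set $U_j$ contains $p_j\in C_j$. It also contains $p_{j-1}$, which is not in $C_j$ by $(\ast)$. As $U_j$ is connected and the cells are closed, $C_j$ meets another cell inside $U_j$. By (b), the set $B_j=C_{j-1}\cap C_j$ is nonempty.

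Replace every $p_j$ by a point of $B_j$. By (a) the polygon stays bad. We keep the cells and redefine $\delta$ and $U_j$ for the new polygon, so (a) and (b) still hold. Now both $M$ and $M'$ lie in the maximal admissible set.

Suppose $w\in C_j\cap C_{j+m}$ with $1\le m\le n-2$. The polygon $w,q_j,p_{j+1},\dots,p_{j+m},q_{j+m}$ has size less than $n$, and both of its matchings are admissible. By minimality they have the same mean. For $\gamma\le0$, this shows that $w$ is neither $q_j$ nor $q_{j+m}$. In all cases
$$\varphi_\gamma(|wq_{j+m}|)-\varphi_\gamma(|wq_j|)=g_{j+1}(p_{j+1})+\dots+g_{j+m}(p_{j+m}).$$
If $w$ were in three cells, or in two nonconsecutive ones, we could add such equalities around the cycle and obtain $\delta=0$. So the cells meet only in the closed sets $B_j$, and these are pairwise disjoint.

We can therefore define a continuous map $f:E\to\mathbb R/n\mathbb Z$ by
$$f(w)=j+\frac{\operatorname{dist}(w,B_j)}{\operatorname{dist}(w,B_j)+\operatorname{dist}(w,B_{j+1})}\qquad\text{for }w\in C_j.$$
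It equals $j$ exactly on $B_j$. Join $p_{j-1}$ to $p_j$ by a path in $U_j$. By (b) this path avoids $B_{j+1}$. Along it $f$ goes from $j-1$ to $j$ without taking the value $j+1$, so a lift of $f$ to $\mathbb R$ increases by exactly $1$. The $n$ paths form a loop whose image winds once around the circle. This is impossible, since $E$ is simply connected.

**Step 5** *There is no bad polygon for $\gamma=+\infty$.*

Name the vertices $v_0,\dots,v_{2n-1}$ in cyclic order, so that $v_0v_1$ is a longest route of $M$. Let $L$ be its length, and let $L'<L$ be the largest length in $M'$. Fix $\lambda$ with $(L+L')/2<\lambda<L$. We consider bad polygons of size $n$ with these $v_0,v_1$, with lengths at most $L$ in $M$ and at most $\lambda$ in $M'$.

*Claim: in such a polygon, any vertex $v\ne v_0,v_1$ can be replaced by any point at distance $\lambda$ from both of its neighbours, and the polygon stays bad.*

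Let $u$ and $u'$ be the partners of $v$ in $M$ and $M'$, at distances $a\le L$ and $b\le\lambda$. Put $D=|uu'|$, so that $0<D\le a+b$. Let $C$ and $C'$ be the cells of $u$ and $u'$, and write $a_w=|wu|$ and $b_w=|wu'|$. By $(\ast)$, a point of $C$ with $b_w<L$ lies in no cell other than $C$ and $C'$. By (8), $C'$ misses the two open sets
$$R_1=\{w:\max(b,a_w)<b_w<L\},\qquad R_2=\{w:\max(b,a_w)<a,\ b_w<L\}.$$
Hence the intersection of $C$ with $R=R_1\cup R_2$ is open and closed in $R$.

The set $R$ is connected. A point of $R_1$ can be rotated about $u'$, within $R_1$, onto the ray from $u'$ through $u$. There $R_1$ is the nonempty interval $\max(b,D/2)<b_w<L$. The set $R_2$ is convex, and it is empty unless $a>b$. In that case it shares with $R_1$ the points of the ray with $b_w$ slightly below $a$.

Any point with $\max(b,a_w)\le b_w<L$ enters $R_1$ under a small translation in the direction $u-u'$. So the points named in the Claim are in the closure of $R$, and so is $v$ if $a\le b$. If $a>b$, then $v$ enters $R_2$ by moving towards $u$. Near $v$ there are no cells other than $C$ and $C'$, so $R$ meets $C$. Therefore $C$ contains $R$ and its closure, which proves the Claim.

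Apply the Claim to $v_3,v_5,\dots,v_{2n-1}$, and then to $v_2$. Each time the two neighbours are less than $2\lambda$ apart, so the move exists. We obtain a bad polygon in which the $2n-1\ge5$ vectors $e_k=v_{k+1}-v_k$, $1\le k\le2n-1$, all have norm $\lambda$. Their sum has norm $L$.

By the Claim, two consecutive $e_k$ can be replaced by any two vectors of norm $\lambda$ with the same sum. In particular the $e_k$ can be permuted at will. Also $|e_1+e_2+e_3|=|v_1v_4|\ge L$, since otherwise deleting $v_2$ and $v_3$ would leave a smaller bad polygon. So in every bad polygon of this shape,
$$\text{any three of the }e_k\text{ have a sum of norm at least }L.\tag{9}$$

We may assume that the polygon is planar. Suppose the $e_k$ span a space $V$ of dimension at least three, and take a unit vector $\xi\in V$ orthogonal to their sum. Minimize $\sum(e_k\cdot\xi)^2$ over the compact set of bad polygons of this shape with all $e_k$ in $V$. Two consecutive vectors can be replaced by two in $V$ with the same sum and equal components along $\xi$, by choosing their difference orthogonal to $\xi$ and to that sum. At the minimum all components along $\xi$ are therefore equal, hence zero. This lowers the dimension, and we repeat.

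The origin is not in the convex hull of three of the $e_k$. Indeed, if $\sum t_ke_k=0$ with convex weights $t_k$ on three indices, then each $t_k\le\frac12$. The sum of the three vectors equals the convex combination $\sum(1-2t_k)e_k$, so its norm is at most $\lambda$, contrary to (9). By Carathéodory's theorem, all the $e_k$ lie in an open half-plane.

Order them by angle. The sum of the two extreme vectors has a positive inner product with each of the others, so deleting these two strictly reduces the norm of the total. Repeat until three vectors remain. We started with at least five, so the sum of the last three has norm less than $L$. This contradicts (9). ■
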